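# Recovery of Multiplicative Noise Covariance from Trajectory Data Can Require Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how accurately the covariance matrix of multiplicative noise in an $n$-dimensional linear system can be recovered from $T$ observed transitions. The second-moment dynamic is known to be learnable at the square-root rate, and it determines the covariance up to an equivalence class. It is shown that, in the worst case, this rate does not carry over to the class, even when the class has one element. The noise is Gaussian or follows a fixed bounded elliptical law. The learner knows the nominal system and may choose states and inputs adaptively. For every $n\ge 28$, an explicit one-parameter family of singular but identifiable covariances is given whose minimax error is of order $T^{-2^{-d}}$, with $d\ge (n-20)^2/16$. Constant accuracy on this family needs more than $2^{2^d}$ transitions. When non-identifiable covariances are allowed, the best worst-case rate exponent of uniformly valid confidence sets for the class is shown to be $2^{-(1-o(1))n^2}$. Thus the number of square roots in Sturm's general error bound for linear matrix inequalities is asymptotically sharp for this identification problem.

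## 1 Introduction

In a linear system with multiplicative noise, the entries of the system matrix fluctuate from step to step. Their covariance matrix describes the structure of the uncertainty. Its eigenvectors are the noise directions, and in a network its entries show which links fluctuate together.

Xing et al. (2022) showed that the second moments of the state determine this covariance only up to an equivalence class. The class is the solution set of a linear matrix inequality specified by a reduced covariance matrix. For bounded systems they estimated the reduced matrix from $n_r$ rollouts with error $\mathcal O(n_r^{-1/2})$. They also studied when the class has a single element, and proposed to recover the class by substituting the estimate into the inequality. No rate was given for this last step.

It is natural to hope that the square-root rate extends to the class, or at least to identifiable covariances. This paper shows that it does not, for any algorithm or input design, and determines the size of the worst-case loss.

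### 1.1 Related Work

Di and Lamperski (2021) and Coppens and Patrinos (2022) give confidence bounds for least-squares estimates of moment dynamics under multiplicative noise. Liu and Wang (2026) prove asymptotic normality for estimates of the diffusion matrices, up to sign, in continuous time with one noise channel. For additive noise, Tsiamis and Pappas (2021) show that identification can take a number of samples exponential in $n$.

The equivalence class is the set of positive semidefinite Gram matrices of a biquadratic form (see Choi et al., 1995). Sturm (2000) proved that a feasible linear matrix inequality of order $N$ has a Hölder error bound with exponent $2^{-k}$, where $k\le N-1$ is its *singularity degree*. He showed by a chain of repeated squarings that the bound is sharp for unrestricted constraints. Large singularity degree has since been found in structured problems. Tanigawa (2017) obtains $\lfloor (N-1)/3\rfloor$ for matrix completion, and Hu (2026) treats Shor relaxations of binary programs. O'Donnell (2017) uses repeated squaring in constrained sum-of-squares proofs. In these works the constraints can be chosen to suit the example. Here the linear map defining them is fixed by $n$, and only its right-hand side can be chosen.

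The construction below borrows Sturm's chain and the angle inequalities for cycle completion (Barrett et al., 1993). Its packing step uses Wilson's (1972) cyclotomic method, and was suggested by decompositions of nearly complete graphs into induced matchings (Alon et al., 2012). The statistical step is Le Cam's two-point method (Tsybakov, 2009).

### 1.2 Contributions

Under the noise and observation model of Section 2, the contributions are as follows.

1. For $n\ge28$, a compact family of identifiable covariances of norm at most $4$ is constructed. Its minimax rate is exactly $T^{-2^{-d}}$, for an explicit $d\ge(n-20)^2/16$ (Theorem 1).
2. Without the identifiability requirement, the lower bound is raised to $d=(1-o(1))n^2$. It holds even if the estimate need only be close to some element of the true class (Theorem 2).
3. The best worst-case exponent of uniformly valid confidence sets is shown to be $2^{-(1-o(1))n^2}$ (Theorem 3). The largest singularity degree of an equivalence class is $(1-o(1))n^2$ (Corollary 1).

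To the author's knowledge, no lower bound on the rate of recovering the class was previously known. Large singularity degree alone would not give one. Without additive noise the transition laws may be singular, so nearby covariances may be distinguishable from one sample. The construction therefore keeps the transition covariances close in a relative sense, at every state.

### 1.3 Outline

Section 2 states the problem. Section 3 gives the construction and the theorems, and Section 4 evaluates one instance. Section 5 concludes. Proofs are in the Appendix.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. Distances between matrices, including the Hausdorff distance $d_H$, use the spectral norm. The coordinate vectors are $\mathbf e_k$, and $\operatorname{vec}$ stacks columns.

## 2 Problem Formulation

Consider the system

$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad x_t\in\mathbb R^n,\ n\ge2, \tag{1}$$

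where $\{\bar A_t\}$ and $\{\bar B_t\}$ are independent zero-mean i.i.d. sequences. Let $\Sigma$ be the covariance of $\operatorname{vec}\bar A_t$, and define

$$f_\Sigma(x,y):=(x\otimes y)^\top\Sigma\,(x\otimes y)=\mathbb E\{(y^\top\bar A_tx)^2\}.$$

Up to factors of $2$, the coefficients of $f_\Sigma$ are the entries of the reduced matrix $\tilde\Sigma_A'$ of Xing et al. (2022, Proposition 1). Their equivalence class is therefore

$$S^*(\Sigma):=\{\Sigma'\succeq0:\ f_{\Sigma'}=f_\Sigma\}.$$

Call $\Sigma$ *identifiable* if $S^*(\Sigma)=\{\Sigma\}$.

**Assumption 1.** The matrices $A,B$ and the law of $\bar B_t$ are arbitrary and known. With $D=n^2$, it holds that $\operatorname{vec}\bar A_t=\Sigma^{1/2}\zeta_t$, where $\zeta_t\in\mathbb R^D$ has one of two known laws:

(i) the standard Gaussian law;

(ii) the law with density proportional to $\big(1-\|z\|^2/(D+6)\big)_+^2$.

Law (ii) is that of $D$ coordinates of a uniform point on the sphere of radius $\sqrt{D+6}$ in $\mathbb R^{D+6}$. Both laws are rotation invariant, with identity covariance and coordinate fourth moments at most $3$.

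An *experiment of size $T$* consists of $T$ transitions of (1). Before each one, the learner selects the state and the input as any randomized function of the past. This includes $n_r$ rollouts of length $\ell$, with $T=n_r\ell$, under any feedback.

**Problem.** Determine how accurately $S^*(\Sigma)$, and in particular an identifiable $\Sigma$, can be recovered from an experiment of size $T$.

## 3 Limits of Covariance Recovery

Section 3.1 builds a hard covariance for a large sparse noise matrix. Section 3.2 compresses that matrix to size $n\times n$ in two ways. Section 3.3 gives the statistical consequences.

### 3.1 Equivalent Arrays and Covariance Design

An *array* $a$ has finitely many rows and columns, jointly called *lines*. It assigns a Euclidean vector $a[\alpha]$ to each position $\alpha=(i,k)$. A position carrying zero is *empty*. Every covariance is the Gram matrix of an $n\times n$ array. Put

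$$f_a(x,y):=\Big\|\sum_\alpha\mu_\alpha a[\alpha]\Big\|^2,\qquad \mu_{(i,k)}:=y_ix_k .$$

Write $a'\sim a$ if $f_{a'}=f_a$. This means that the two arrays have the same values of

$$\langle a[i,k],a[j,l]\rangle+\langle a[i,l],a[j,k]\rangle\qquad\text{for all }i,j,k,l. \tag{2}$$

The positions $(i,l)$ and $(j,k)$ are the *cross positions* of the pair $(i,k),(j,l)$. By (2), equivalent arrays have the same norms. They also have the same inner product on any pair that shares a line or has an empty cross position. Such a pair is called *observed*.

**Example 1.** Consider the array $\begin{bmatrix}q_1&q_2&0\\ e&p_1&p_2\end{bmatrix}$, where $q_1=p_1$, $q_2=p_2$ and $e$ are three orthonormal vectors. An equivalent array satisfies $\langle q_1',p_1'\rangle+\langle q_2',e'\rangle=1$ and $\langle e',p_2'\rangle=0$. Hence
$$\tfrac12\|q_1'-p_1'\|^2=\langle e',q_2'-p_2'\rangle .$$
An error $\varepsilon$ in the second difference leaves room for an error of order $\sqrt\varepsilon$ in the first.

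The construction repeats this link. Fix $d\ge4$, a set $J\subseteq\{2,\dots,d-2\}$, and $\tau\in[0,1/2]$. The array $a_\tau$ is defined in four steps. Vectors placed on the same position are added, and unused positions are empty.

**Step 1: positions.** Take distinct lines $z_0,\dots,z_{d+1}$, which are rows for even index and columns for odd index. For $j\in\{1,\dots,d\}\setminus J$, let $z_j'$ be a new line of the same kind as $z_j$, also said to have index $j$. For $j\in J$, set $z_j':=z_{j+2}$. Writing a position as its two lines, define

$$q_j=z_{j-1}z_j\quad(1\le j\le d+1),\qquad p_j=z_j'z_{j+1},\quad e_{j+1}=z_{j-1}z_j'\quad(1\le j\le d).$$

The cross positions of $q_j,p_j$ are $q_{j+1},e_{j+1}$. Also $p_j=q_{j+2}$ for $j\in J$.

The positions $q_j,p_j$ with $j\le d$ are called *core*. They split into *clusters*, the maximal sequences $q_i,q_{i+2},\dots,q_k,p_k$ with $i,i+2,\dots,k-2\in J$ and $k\notin J$. In particular, $\{q_1,p_1\}$ is a cluster. The positions $z_{j-1}'z_j'$ with $2\le j\le d$ and $j-1\notin J$ are called *guards*.

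**Step 2: angles.** Set $s_{d+1}=\tau$. For $j=d,\dots,1$, set

$$c_j=\begin{cases}1-s_{j+1},&j\notin J,\\ (1-s_{j+1})/c_{j+2},&j\in J,\end{cases}\qquad s_j=\sqrt{1-c_j^2}. \tag{3}$$

**Step 3: the chain.** Take orthonormal vectors $g_1,\dots,g_d,h_0$ and $h_C$, one $h_C$ for each cluster $C$.

- Place $c_jh_C+s_jg_j$ on each $q_j\in C$, and $h_C$ on the last member of $C$.
- Place $g_j$ on $e_j$ for $2\le j\le d$.
- For each non-consecutive pair $\alpha,\beta$ in a cluster, take a new orthogonal plane. On the two cross positions, place unit vectors of that plane with inner product $1-\langle a_\tau[\alpha],a_\tau[\beta]\rangle$.

The positions used in the last two items are called *auxiliary*. By (3),

$$\langle a_\tau[q_j],a_\tau[p_j]\rangle=1-s_{j+1},\qquad 1\le j\le d. \tag{4}$$

**Step 4: the probe and the anchors.** Let $v_j=a_\tau[q_j]-a_\tau[p_j]$ and $w=\tau v_1$. Take two positions $\omega_\pm$, each on a new row and a new column, and set

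$$a_\tau[\omega_\pm]=\sqrt{1-\|w\|^2/4}\;h_0\pm w/2 .$$

These are unit vectors with inner product $1-\tau^2s_2$.

To *anchor* two unit vectors with inner product $1-\kappa$, where $0\le\kappa\le1/2$, add two new rows and two new columns and complete the pair, shown by stars, to the subarray

$$\begin{bmatrix}*&b_0&r_1&0\\-b_3&*&0&r_2\\0&r_3&b_2&0\\r_4&0&0&b_1\end{bmatrix},\qquad b_i=(\cos i\phi,\sin i\phi),\quad \phi=\frac\pi6+\frac{\arcsin\kappa}{3}. \tag{5}$$

The $b_i$ lie in a new orthogonal plane, and $r_1,\dots,r_4$ are new orthonormal vectors. Note that $\langle b_0,-b_3\rangle=\kappa$. Anchor $(q_d,p_d)$ with $\kappa=\tau$, and $(\omega_+,\omega_-)$ with $\kappa=\tau^2s_2$.

**Lemma 1.** (i) Recursion (3) is well defined, with $0<c_j\le1$ and $s_2\ge\tau^{2^{1-d}}$.

(ii) The core positions, the auxiliary positions, the guards and $\{q_{d+1},e_{d+1}\}$ form four disjoint sets. In particular, guards are empty.

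(iii) For $2\le j\le d$, the pair $e_j,p_j$ shares a line or has a guard as a cross position.

*Proof.* See Appendix A.

By (4), the Gram matrix of $a_\tau$ differs from that of $a_0$ by at least $\tau^{2^{1-d}}$. The next result shows that the form $f_\tau:=f_{a_\tau}$ hardly changes.

**Proposition 1.** For all $x,y$, it holds that $|f_\tau(x,y)-f_0(x,y)|\le200\,\tau f_\tau(x,y)$.

*Proof.* See Appendix B.

A *merging* $\Phi$ identifies some rows with each other and some columns with each other. The merged array $a^\Phi$ adds the vectors on identified positions, so its form arises from $f_a$ by identifying variables. Positions keep their names after merging. Call $\Phi$ *admissible* if:

- (M1) the lines of $q_1$, $p_1$ and the two subarrays (5) are identified with no other line;
- (M2) no core position is identified with another core position or an auxiliary position;
- (M3) no guard is identified with a core or auxiliary position.

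The identity is admissible by Lemma 1.

**Proposition 2.** Let $\Phi$ be admissible and $a'\sim a_\tau^\Phi$.

(i) If $\tau=0$, then $\langle a'[q_1],a'[p_1]\rangle=1$.

(ii) If $\tau>0$, then $\langle a'[q_1],a'[p_1]\rangle\le1-s_2$.

(iii) If $J=\emptyset$ and $\Phi$ is the identity, then $a'$ and $a_\tau$ have the same Gram matrix.

*Proof.* See Appendix C.

**Remark 1.** The chain allows $v_1$ to be large when $\tau$ is tiny. The probe $w$ forces it to be large in every equivalent array. The anchors bound $\|v_d\|$ and $\|w\|$ indirectly. If these small variances could be measured directly, Proposition 1 would fail.

### 3.2 Embedding in Dimension $n$

The array $a_\tau$ has order $d$ lines. The next two results realize it in dimension of order $\sqrt d$.

Call a continuous family $\{\Sigma_\tau\}_{\tau\in[0,1/2]}$ of $n^2\times n^2$ covariances *$d$-hard* if, for all $\tau$,

$$|f_{\Sigma_\tau}-f_{\Sigma_0}|\le200\,\tau f_{\Sigma_\tau}\ \text{ pointwise},\qquad \operatorname{dist}\big(S^*(\Sigma_\tau),S^*(\Sigma_0)\big)\ge\tau^{2^{1-d}}. \tag{6}$$

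Here $\operatorname{dist}$ is the smallest distance between elements of the two sets.

**Proposition 3.** Let $n\ge28$, $M=2\lfloor(n-12)/8\rfloor$ and $d=M^2-1$. Then $d\ge(n-20)^2/16$, and there is a $d$-hard family in which every $\Sigma_\tau$ is identifiable and satisfies $\|\Sigma_\tau\|_2\le4$.

*Proof.* See Appendix D.

**Proposition 4.** There is an absolute constant $c$ such that, for all large $n$, a $d$-hard family exists with

$$d\ge\Big(1-c\,\frac{\log\log n}{\log n}\Big)n^2. \tag{7}$$

*Proof.* See Appendix E.

**Remark 2.** Proposition 3 uses $J=\emptyset$. In Proposition 4 almost all indices lie in $J$, so almost every link uses just one new core position. The auxiliary positions are piled onto a vanishing fraction of the matrix. Identifiability is not claimed for that family.

### 3.3 Finite-Sample Analysis

The first condition in (6) controls every experiment.

**Lemma 2.** Suppose that Assumption 1 holds and $|f_{\Sigma}-f_{\Sigma'}|\le\eta f_{\Sigma}$ pointwise, with $\eta\le1/2$. Then the laws of the data of any experiment of size $T$ under $\Sigma$ and $\Sigma'$ have total variation distance at most $2n^2\eta\sqrt T$.

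*Proof.* See Appendix F.

The main results follow. Their proofs are in Appendix G.

**Theorem 1 (Identifiable covariances).** Suppose that Assumption 1 holds, and take $n$, $d$ and the identifiable family of Proposition 3.

(i) For every experiment of size $T\ge1$ and every estimator $\hat\Sigma$, there is $\tau$ such that
$$\mathbb P_{\Sigma_\tau}\Big\{\|\hat\Sigma-\Sigma_\tau\|_2\ge\tfrac14T^{-2^{-d}}\Big\}\ge\tfrac13 .$$

(ii) There are an experiment and an estimator such that, for every $\tau$ and $\delta\in(0,1)$, the error is at most $C(\delta T)^{-2^{-d}}$ with probability at least $1-\delta$. The constant $C$ is absolute.

In particular, error below $1/8$ with probability above $2/3$ on the whole family requires $T>2^{2^d}$.

**Theorem 2 (Equivalence classes).** Suppose that Assumption 1 holds, and take $n$, $d$ and the family of Proposition 4. For every experiment of size $T\ge1$ and every estimator $\hat\Sigma$, there is $\tau$ such that
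$$\mathbb P_{\Sigma_\tau}\Big\{\operatorname{dist}\big(\hat\Sigma,S^*(\Sigma_\tau)\big)\ge\tfrac14T^{-2^{-d}}\Big\}\ge\tfrac13 .$$

To state a matching result, call $\gamma\ge0$ *attainable* if there are experiments and data-dependent sets $\hat S_T$ with the following property. For every $\Sigma$ with $\|\Sigma\|_2\le1$ there is a constant $C_\Sigma$ such that, for all $T\ge n^2$,

$$\mathbb P_\Sigma\Big\{S^*(\Sigma)\subseteq\hat S_T\ \text{ and }\ d_H\big(\hat S_T,S^*(\Sigma)\big)\le C_\Sigma T^{-\gamma}\Big\}\ge0.9 . \tag{8}$$

Coverage is thus uniform, while $C_\Sigma$ may depend on $\Sigma$ in any way. Let $\gamma_n$ be the supremum of the attainable exponents.

**Theorem 3 (Optimal exponent).** Under Assumption 1, for all large $n$,
$$2^{-n^2}\le\gamma_n\le2^{-(1-c\log\log n/\log n)\,n^2}.$$

**Corollary 1.** The largest singularity degree of the feasibility problem $\Sigma'\succeq0$, $f_{\Sigma'}=f_\Sigma$, over all $n^2\times n^2$ covariances $\Sigma$, is $(1-o(1))n^2$.

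**Remark 3.** The lower bounds apply within the setting of Xing et al. (2022). Take law (ii), $B=I_n$, $\bar B_t=0$, and bounded inputs and initial states. The system is then bounded and both of their controllability conditions hold. Their square-root rate for the reduced matrix is not contradicted, and linear quadratic control, which needs only that matrix, is unaffected.

**Remark 4.** The hard covariances are singular. At a positive definite $\Sigma$ the singularity degree is zero, and the confidence set of Appendix G converges at rate $T^{-1/2}$. The inequality $\gamma_n\ge2^{-n^2}$ is a direct application of Sturm's theorem. The new part of Theorem 3 is the opposite inequality.

## 4 Numerical Example

The bounds can be evaluated in closed form. Take $n=28$, so that $d=15$ in Proposition 3. Let $T=10^{100}$ and $\tau=(1200n^2\sqrt T)^{-1}$. Lemma 1 gives
$$s_2\ge(1200^2\cdot28^4\cdot10^{100})^{-1/32768}>0.99 .$$
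Two unit-variance components of the noise therefore have correlation $1$ under $\Sigma_0$ and correlation below $0.01$ under $\Sigma_\tau$. Both covariances are identifiable. Yet by Lemma 2, any test based on $10^{100}$ transitions errs with probability at least $1/3$ under one of them.

## 5 Conclusion and Future Work

For Gaussian noise and for a bounded elliptical law, passing from the second-moment dynamic to the covariance class can cost $(1-o(1))n^2$ successive square roots in accuracy. It can cost $(1/16-o(1))n^2$ of them even on a family of identifiable covariances. Whether $1/16$ can be replaced by $1$ is left open. It would also be useful to find checkable conditions on singular covariances under which the square-root rate survives.

## Appendix

### A Proof of Lemma 1

(i) We show $0<c_j^2\le1-s_{j+1}$ and $c_j>0$ by downward induction. This is immediate for $j\notin J$. For $j\in J$, the induction hypothesis gives $s_{j+2}\le s_{j+1}^2$ and $s_{j+1}<1$. Hence $c_{j+2}^2\ge1-s_{j+1}$, and the claim follows from (3). Thus $s_j^2\ge s_{j+1}$ for all $j$, which gives the bound on $s_2$.

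(ii) A non-consecutive pair $q_i,q_k$ has $k\ge i+4$, and its cross positions are $z_{i-1}z_k$ and $z_iz_{k-1}$. A non-consecutive pair $q_i,p_k$, with $k\notin J$, has $k\ge i+2$, and its cross positions are $z_{i-1}z_k'$ and $z_iz_{k+1}$.

So every auxiliary position has the form $z_iz_k$ with $k\ge i+3$, or $z_iz_k'$ with $k>i$ and $k\notin J$. None is a core position or $q_{d+1}$, and the list does not contain $e_{d+1}=z_{d-1}z_d'$.

The lower-indexed line of a guard is a new line $z_{j-1}'$. The only position in the other three sets with this lower-indexed line is $p_{j-1}=z_{j-1}'z_j$, and $z_j\ne z_j'$.

(iii) We have $e_j=z_{j-2}z_{j-1}'$ and $p_j=z_j'z_{j+1}$. They share $z_{j+1}$ if $j-1\in J$. Otherwise the guard $z_{j-1}'z_j'$ is a cross position. ∎

### B Proof of Proposition 1

Expand $f_\tau$ in the individually placed vectors, all of which have unit norm. A pair of positions and its cross pair have the same product of monomials. In each case below the two inner products sum to $1$, so their contribution does not depend on $\tau$:

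- the pair $q_j,p_j$ with $j<d$, and the vector on $q_{j+1}$ paired with $g_{j+1}$;
- a non-consecutive pair in a cluster, and the two vectors placed for it;
- an anchored pair, and the pair $b_0,-b_3$ of its anchor.

The remaining terms that depend on $\tau$ come from the five other pairs $b_i,b_j$ in each anchor, and from the probe term
$$E=\tau s_2(\mu_{\omega_+}-\mu_{\omega_-})(\mu_{q_1}-\mu_{p_1}).$$
Fix $x,y$ and put $F=f_\tau(x,y)$.

*Anchor terms.* Let $\nu_i$ be the coefficient of $b_i$ in $\sum_\alpha\mu_\alpha a_\tau[\alpha]$. In absolute value, the coefficients of $r_1,r_3$ have product $|\nu_0\nu_2|$, and those of $r_2,r_4$ have product $|\nu_1\nu_3|$. Projection onto the span of the $b_i$ and $r_i$ gives
$$\Big\|\sum_i\nu_ib_i\Big\|^2+2|\nu_0\nu_2|+2|\nu_1\nu_3|\le F .$$
It follows that $\min(|\nu_0|,|\nu_2|)+\min(|\nu_1|,|\nu_3|)\le\sqrt F$. Removing these two terms leaves $\|\nu_ib_i+\nu_jb_j\|\le2\sqrt F$, with $i$ even and $j$ odd.

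The angle between $b_i$ and $b_j$ is $\phi$ or $3\phi$. Since $\phi\in[\pi/6,2\pi/9]$, its sine is at least $1/2$. Therefore
$$|\nu_i|\le4\sqrt F,\qquad i=0,1,2,3. \tag{9}$$
Moreover $|\cos k\phi-\cos(k\pi/6)|\le k\pi\kappa/9$. Three of the five pairs have $k=1$ and two have $k=2$. One anchor thus contributes at most $2\cdot16F\cdot7\pi\kappa/9\le80\kappa F$ to $|f_\tau-f_0|$. The two values of $\kappa$ sum to at most $3\tau/2$, so together the anchors contribute at most $120\tau F$.

*Probe term.* Projection onto $h_0$ gives $(\mu_{\omega_+}+\mu_{\omega_-})^2\le2F$. By (9) for the probe's anchor, $|\mu_{\omega_+}\mu_{\omega_-}|=|\nu_0\nu_3|\le16F$. Hence $|\mu_{\omega_+}-\mu_{\omega_-}|\le9\sqrt F$.

Taking the inner product of $\sum_\alpha\mu_\alpha a_\tau[\alpha]$ with $v_1$, and using $\|v_1\|^2=2s_2\le2$, gives
$$s_2\big|\mu_{q_1}-\mu_{p_1}+\tau(\mu_{\omega_+}-\mu_{\omega_-})\big|\le\sqrt{2F}.$$
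So $s_2|\mu_{q_1}-\mu_{p_1}|\le6\sqrt F$ and $|E|\le54\tau F$. The total is at most $174\tau F$. ∎

### C Proof of Proposition 2

Primes on vectors refer to $a'$.

*Anchors.* By (M1), both subarrays (5) survive the merging. The pairs carrying $b_i,b_{i+1}$ are observed, so $b_i'$ and $b_{i+1}'$ are unit vectors at angle $\phi$. The triangle inequality on the sphere gives $\angle(b_0',b_3')\le3\phi<\pi$, that is, $\langle b_0',-b_3'\rangle\le\kappa$. By (2), the anchored pair has inner product at least $1-\kappa$ in $a'$. Thus
$$\|v_d'\|\le\|v_d\|,\qquad\|w'\|\le\|w\|. \tag{10}$$
If equality holds for an anchor, then $\angle(b_0',b_3')=3\phi$. This forces $\angle(b_0',b_2')=\angle(b_1',b_3')=2\phi$. By (2), the inner products of $r_1',r_3'$ and of $r_2',r_4'$ are then unchanged as well.

(i) Let $\tau=0$. By (M2), each core position of $a_0^\Phi$ carries its cluster vector $h_C$. Each $e_j$ with $j\le d$ carries a vector orthogonal to all the $h_C$. By (M3) and Lemma 1(iii), the pair $e_j,p_j$ is observed. So for $j<d$,
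$$\langle a'[q_j],a'[p_j]\rangle+\langle a'[q_{j+1}],a'[e_{j+1}]\rangle=1,\qquad\langle a'[p_{j+1}],a'[e_{j+1}]\rangle=0.$$
Hence $\frac12\|v_j'\|^2=\langle v_{j+1}',a'[e_{j+1}]\rangle$. By (10) we have $v_d'=0$, and induction gives $v_1'=0$.

(ii) By (M1), each pair formed by one of $\omega_\pm$ and one of $q_1,p_1$ has empty cross positions. Therefore
$$\|w'\|\,\|v_1'\|\ge\langle w',v_1'\rangle=\langle w,v_1\rangle=\|w\|\,\|v_1\|>0. \tag{11}$$
With (10), this gives $\|v_1'\|^2\ge\|v_1\|^2=2s_2$.

(iii) Regard the nonempty positions as edges of a bipartite graph on the lines. For $J=\emptyset$, each of its two components is built from a 4-cycle by repeatedly attaching a 4-cycle along one edge, using two new vertices. Such an attachment creates no other 4-cycle.

So the only 4-cycles are the sets $\{q_j,p_j,q_{j+1},e_{j+1}\}$ and those inside the subarrays (5). Every pair that is not a diagonal of one of them has the same inner product in $a'$ and $a_\tau$.

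For $1\le j\le d$, put
$$s_{j+1}':=1-\langle a'[q_j],a'[p_j]\rangle=\langle a'[q_{j+1}],a'[e_{j+1}]\rangle\ge0 .$$
Let $\psi(s)=\sqrt{s(2-s)}$, so that $s_j=\psi(s_{j+1})$. For $2\le j\le d$, the vectors $a'[e_j]$ and $a'[p_j]$ are orthonormal. Bessel's inequality for $a'[q_j]$ gives $s_j'\le\psi(s_{j+1}')$.

By (10), $s_{d+1}'\le s_{d+1}$. Since $\psi$ is strictly increasing on $[0,1]$, we get $s_j'\le s_j$ for all $j\ge2$, and one strict inequality would imply $s_2'<s_2$. But $s_2'\ge s_2$, by (ii) if $\tau>0$ and trivially if $\tau=0$. So $s_j'=s_j$ throughout.

Finally, $\|w'\|=\|w\|$, by (10) and (11) if $\tau>0$ and by (10) if $\tau=0$. Both anchors are in the equality case, so all inner products agree. ∎

### D Proof of Proposition 3

We have $n-19\le4M\le n-12$, which gives $d\ge(n-20)^2/16$ for $n\ge28$. Take $J=\emptyset$.

*Colouring.* Since $M$ is even, $K_{M,M}$ has an Euler circuit, of length $M^2=d+1$. Colour $z_0,\dots,z_{d+1}$ by its successive vertices. Colour $z_j'$ by a primed copy of the colour of $z_j$. Give each of the remaining six rows and six columns its own colour. This uses $2M+6$ colours on each side.

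Distinct nonempty positions receive distinct colour pairs. Indeed, $q_j$ receives edge $j$ of the circuit. The position $p_j$ receives edge $j+1$ with its first end primed, and $e_{j+1}$ receives edge $j$ with its second end primed. For the other positions the claim can be read from (5).

*Embedding.* Since $2(2M+6)\le n$, the row colours can be assigned disjoint coordinate planes of $\mathbb R^n$, and so can the column colours. For each row $i$, choose a unit vector $\eta_i$ in the plane of its colour, with no two parallel. Choose $\xi_k$ for the columns in the same way.

Let $U$ have the columns $\xi_k\otimes\eta_i$, indexed by the nonempty positions $(i,k)$. These are orthonormal. Let $G_\tau$ be the Gram matrix of $a_\tau$ on those positions, and set
$$\Sigma_\tau=UG_\tau U^\top .$$
The form $f_{\Sigma_\tau}$ arises from $f_\tau$ by the substitution
$$x_k\mapsto\xi_k^\top x,\qquad y_i\mapsto\eta_i^\top y, \tag{12}$$
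so Proposition 1 gives the first condition in (6). The matrix $G_\tau$ has unit diagonal and splits into blocks of order at most $4$, so $\|\Sigma_\tau\|_2\le4$. By (4), $\|\Sigma_\tau-\Sigma_0\|_2\ge s_2$. It remains to prove identifiability.

*Identifiability.* Let $\Sigma'\in S^*(\Sigma_\tau)$. The orthogonal complement of the range of $U$ is spanned by product vectors. In the block of an occupied colour pair, take $\xi_k^\perp\otimes\eta_i$, $\xi_k\otimes\eta_i^\perp$ and $\xi_k^\perp\otimes\eta_i^\perp$, with complements taken in the planes. Elsewhere take coordinate vectors.

The form $f_{\Sigma'}=f_{\Sigma_\tau}$ vanishes at these products, so they lie in $\ker\Sigma'$. Hence $\Sigma'=UG'U^\top$, where $G'$ is the Gram matrix of an array $a'$ supported on the same positions as $a_\tau$.

The polynomial $f_{a'}-f_\tau$ is a combination of monomials $\mu_\alpha\mu_\beta$ with $\alpha,\beta$ nonempty, and (12) sends it to zero. Group the monomials by their two row colours and two column colours, counted with multiplicity. Different groups are sent to different multidegrees.

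A group contains at most two distinct monomials, since the colours can be paired in at most two ways and a colour pair determines a position. By unique factorization, distinct monomials are sent to non-proportional polynomials. Therefore $f_{a'}=f_\tau$, and Proposition 2(iii) gives $G'=G_\tau$. ∎

### E Proof of Proposition 4

We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41). Let $\chi$ be a multiplicative character of order $K>1$ of $\mathbb F_P$. If a nonconstant monic polynomial $g$ has $k$ distinct roots and is not a $K$-th power, then $|\sum_x\chi(g(x))|\le(k-1)\sqrt P$. The following consequence is standard.

**Lemma 3.** Let $H\le\mathbb F_P^*$ have index $K>1$. Let $\beta_1,\dots,\beta_k\in\mathbb F_P$ be distinct, with $\sqrt P>kK^k$. For any cosets $H_1,\dots,H_k$ of $H$, there is $x$ with $x-\beta_i\in H_i$ for all $i$.

*Proof.* Let $\chi$ have kernel $H$. Then $K^k$ times the number of solutions equals
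$$\sum_{x\notin\{\beta_1,\dots,\beta_k\}}\ \prod_{i=1}^k\ \sum_{r=0}^{K-1}\big(\chi(x-\beta_i)/\chi(H_i)\big)^r .$$
On expanding the product, the trivial term is $P-k$. Every other term has modulus at most $(k-1)\sqrt P+k\le k\sqrt P$. The total is at least $P-kK^k\sqrt P>0$. ∎

*Parameters.* Let $L$ be the largest even integer not exceeding $\log n/(3\log\log n)$, and let $K=L+6$. By the Siegel–Walfisz theorem (Davenport, 2000, Chapter 22), the number of primes up to $x$ congruent to $1$ modulo $K$ is
$$\operatorname{li}(x)/\varphi(K)+\mathcal O\big(xe^{-c'\sqrt{\log x}}\big),$$
uniformly for $K\le\log x$. So for large $n$ there is such a prime $P$ with
$$(1-4/K)n\le P\le(1-3/K)n .$$
For large $n$ we also have $L\ge8$ and $LK^L\le n^{1/3}\log n<\sqrt P$.

Let $H=\{\theta_1,\dots,\theta_R\}$ be the subgroup of index $K$, where $R=(P-1)/K$. Set
$$d=LPR,\qquad J=\{j\le d:\ j\bmod L\in\{2,\dots,L-3\}\}.$$
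Then $d=(L/K)P(P-1)$ satisfies (7).

*The periodic pattern.* Call core, auxiliary and guard positions *marked*. Extend their pattern to all integer indices, so that it is invariant under the shift $\sigma$ by $L$. The *periods* are the index set $\{1,\dots,L\}$ and its shifts.

Each period has $L/2+2$ columns, and the core positions form $L+4$ orbits under $\sigma$. Up to shifts, the clusters with more than two members are
$$q_2,q_4,\dots,q_{L-2},p_{L-2}\qquad\text{and}\qquad q_3,q_5,\dots,q_{L-1},p_{L-1}.$$
Their lines have indices in $\{1,\dots,L\}$. Hence a marked position either lies within one period, or joins the last index of a period to the first index of the next. In particular, a row lies on at most $L/2+4\le L$ marked positions.

*Labels.* Assign the $K$ cosets of $H$ bijectively to the following $K$ types: the $L+4$ core orbits, the auxiliary positions, and the guards. We construct labels $\lambda(z)\in\mathbb F_P$ with $\lambda(\sigma z)=\lambda(z)+1$ such that, at every marked position,
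$$\lambda(\text{row})-\lambda(\text{column})\ \text{ lies in the coset assigned to its type.} \tag{13}$$

Label the columns of the first period by $2,4,\dots,L+4$, and extend by shifts. The columns of the first two periods then have distinct labels. For a row of the first period, (13) is a set of at most $L$ conditions involving only those columns, and Lemma 3 supplies a label. Extend the row labels by shifts, which preserve (13).

*Merging.* Split $\{1,\dots,d\}$ into $R$ *runs* of $P$ periods each. Leave unmerged the lines named in (M1), and the lines whose index is first or last in a run. Send every other line $z$ of run $t$ to $\theta_t\lambda(z)$, using one copy of $\mathbb F_P$ for rows and another for columns. This defines $\Phi$.

The merged array has at most $P+2R+10\le n$ rows, and the same bound holds for columns. Pad it with empty lines to size $n\times n$.

*Admissibility.* Condition (M1) holds by construction. Suppose that two distinct marked positions $(i,k)$ and $(i',k')$ are identified. Each has a line sent to $\mathbb F_P$, so each lies within a single run, say $t$ and $t'$. We claim that
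$$\theta_t\lambda(i)=\theta_{t'}\lambda(i'),\qquad\theta_t\lambda(k)=\theta_{t'}\lambda(k'). \tag{14}$$
This is clear if all four lines are sent to $\mathbb F_P$. Otherwise the positions share an unmerged line, so $t=t'$, and (14) again follows.

By (13) and (14), the two positions have the same type. Suppose this type is a core orbit. They then have the same nonzero label difference, so $\theta_t=\theta_{t'}$ and $t=t'$. They differ by a shift $\sigma^r$ with $|r|<P$, and (14) forces $r=0$, a contradiction. So both are auxiliary or both are guards. This proves (M2) and (M3).

Let $\Sigma_\tau$ be the Gram matrix of $a_\tau^\Phi$. Proposition 1 gives the first condition in (6). By Proposition 2(i) and (ii), any element of $S^*(\Sigma_0)$ and any element of $S^*(\Sigma_\tau)$ differ by at least $s_2$ in one entry. Lemma 1(i) then gives the second condition. ∎

### F Proof of Lemma 2

Fix the state $x$. Under either covariance, $\bar A_tx$ is a linear image of $\zeta_t$. By rotation invariance, its law depends only on its covariance, whose quadratic form is $f_\Sigma(x,\cdot)$ or $f_{\Sigma'}(x,\cdot)$.

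Diagonalize these two forms simultaneously. The two laws are then those of $W\zeta$ and $W\Lambda^{1/2}\zeta$, for some $W\in\mathbb R^{n\times D}$ and some diagonal $\Lambda$ with entries in $[1-\eta,1+\eta]$.

Put $\Delta=-\frac12\log\Lambda$, so that $\|\Delta\|_2\le\eta$. Let $\rho$ be the square root of the density of $\zeta$, which is Lipschitz for both laws. The square root of the density of $e^{-s\Delta}\zeta$ is $\rho_s(z)=e^{s\operatorname{tr}\Delta/2}\rho(e^{s\Delta}z)$. A change of variables gives
$$\|\partial_s\rho_s\|_{L^2}=\big\|\tfrac12(\operatorname{tr}\Delta)\rho+\langle\Delta z,\nabla\rho\rangle\big\|_{L^2}\le\eta\Big(\frac D2+\Big(\int\|z\|^2\|\nabla\rho\|^2dz\Big)^{1/2}\Big).$$
In polar coordinates, the last integral equals $D(D+2)/4$ for law (i) and $D(D+2)/2$ for law (ii). Hence $\|\rho_1-\rho_0\|_{L^2}\le2D\eta$, and the Hellinger affinity $\int\rho_0\rho_1$ is at least $1-2D^2\eta^2$. We may assume this is positive, since otherwise the lemma is trivial.

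Applying $W$ and adding the independent vector $Ax+(B+\bar B_t)u$ cannot decrease the affinity. The same bound therefore holds for one transition given any history.

The learner's selection rules are the same under both covariances. Integrating out the transitions from last to first shows that the affinity $\mathcal A$ of the whole data satisfies
$$\mathcal A\ge(1-2D^2\eta^2)^T\ge1-2TD^2\eta^2 .$$
The total variation distance is at most $\sqrt{2(1-\mathcal A)}\le2D\eta\sqrt T$. ∎

### G Proofs of Theorems 1–3 and Corollary 1

**Theorem 1(i) and Theorem 2.** Take the relevant $d$-hard family and $\tau_T=(1200n^2\sqrt T)^{-1}$. By (6) and Lemma 2, the data laws under $\Sigma_0$ and $\Sigma_{\tau_T}$ have total variation distance at most $1/3$.

In both theorems $2^d\ge\log_2(1200^2n^4)$. For Theorem 1 this follows from $d\ge15$ and $n\le4\sqrt{d+1}+19$. Therefore
$$\operatorname{dist}\big(S^*(\Sigma_{\tau_T}),S^*(\Sigma_0)\big)\ge(1200^2n^4T)^{-2^{-d}}\ge\tfrac12T^{-2^{-d}}. \tag{15}$$
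The events $\{\operatorname{dist}(\hat\Sigma,S^*(\Sigma_\tau))<\frac14T^{-2^{-d}}\}$ for $\tau\in\{0,\tau_T\}$ are thus disjoint. Their probabilities under the respective laws sum to at most $4/3$, so one is at most $2/3$. ∎

**Theorem 1(ii).** Number the lines of the anchor of $(q_d,p_d)$ as in (5). In every transition use $x=\xi_3+\xi_4$ and $u=0$, which reveals $\bar A_tx$. The product $(\eta_3^\top\bar A_tx)(\eta_4^\top\bar A_tx)$ has mean $\cos\phi$ and second moment at most $3$.

Since $\tau=3\cos\phi-4\cos^3\phi$, a truncated sample mean gives an estimate $\hat\tau\in[0,1/2]$. By Chebyshev's inequality, $|\hat\tau-\tau|\le C_1(\delta T)^{-1/2}$ with probability at least $1-\delta$.

The function $\psi$ is increasing and concave on $[0,1]$, with $\psi(0)=0$ and $\psi(s)\le\sqrt{2s}$. Its iterates are therefore subadditive, and
$$|s_j(\hat\tau)-s_j(\tau)|\le2|\hat\tau-\tau|^{2^{1-d}},\qquad2\le j\le d+1 .$$
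Each entry of $G_\tau$ is a Lipschitz function, with an absolute constant, of at most two of these $s_j$. The blocks of $G_\tau$ have order at most $4$. Hence $\|\Sigma_{\hat\tau}-\Sigma_\tau\|_2\le C(\delta T)^{-2^{-d}}$. ∎

**Theorem 3.** We use Sturm's error bound (Sturm, 2000, Theorem 3.3; see also Sremac et al., 2019, Section 2). Let an affine space $\mathcal L$ of symmetric matrices of order $N\ge2$ meet the positive semidefinite cone in $\mathcal F\ne\emptyset$, with singularity degree $k\le N-1$. On any bounded set of matrices $X\succeq0$, there is a constant $C$ such that
$$\operatorname{dist}(X,\mathcal F)\le C\operatorname{dist}(X,\mathcal L)^{2^{-k}}. \tag{16}$$

*Attainability of $2^{-n^2}$.* For each $k\le l$, make $\lfloor T/n^2\rfloor$ transitions from $x=\mathbf e_k+\mathbf e_l$ with $u=0$. The empirical second moments of $\bar A_tx$, combined by polarization, give an estimate $\hat f$. In the Euclidean norm on coefficients, $\mathbb E\|\hat f-f_\Sigma\|^2\le C_n/T$ whenever $\|\Sigma\|_2\le1$.

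As in Chernozhukov et al. (2007), relax the constraints by the sampling error:
$$\hat S_T=\{X\succeq0:\ \|f_X-\hat f\|\le r_T\},\qquad r_T=\sqrt{10C_n/T}.$$
With probability at least $0.9$ we have $\|\hat f-f_\Sigma\|\le r_T$. On this event $S^*(\Sigma)\subseteq\hat S_T$, and every $X\in\hat S_T$ satisfies $\|f_X-f_\Sigma\|\le2r_T$.

These matrices are uniformly bounded, since the diagonal entries of $X$ are coefficients of $f_X$. They lie within $\mathcal O(r_T)$ of $\mathcal L=\{X:f_X=f_\Sigma\}$. Now (16) with $N=n^2$ gives (8) with $\gamma=2^{-n^2}$.

*The upper bound on $\gamma_n$.* Multiply the family of Proposition 4 by a constant $\varepsilon_n>0$ so that all its norms are at most $1$. The first condition in (6) is unchanged, and the separation (15) is multiplied by $\varepsilon_n$.

Suppose that (8) holds. Under $\Sigma_{\tau_T}$, the event $\Sigma_{\tau_T}\in\hat S_T$ has probability at least $0.9$. Under $\Sigma_0$ it therefore has probability at least $0.9-1/3$, so it intersects the event in (8) for $\Sigma_0$. On the intersection,
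$$\tfrac12\varepsilon_nT^{-2^{-d}}\le C_{\Sigma_0}T^{-\gamma}.$$
This holds for all $T\ge n^2$, so $\gamma\le2^{-d}$. ∎

**Corollary 1.** In the family of Proposition 4, $\Sigma_\tau$ lies within $\mathcal O(\tau)$ of $\{X:f_X=f_{\Sigma_0}\}$ and at distance at least $\tau^{2^{1-d}}$ from $S^*(\Sigma_0)$. Letting $\tau\to0$ in (16) gives $k\ge d-1$. The general bound $k\le n^2-1$ completes the proof. ∎
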